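# Efficiency of the Local Maximum Likelihood Set for Strongly Rayleigh Counts with Small Resistance Entropy

Claude

*Autonomous unpublished manuscript*

## Abstract

Jedynak and Khudanpur estimate a probability mass function (pmf) by requiring that the observed counts be at least as probable as any neighboring counts. We study the resulting set of pmf's when the counts have an arbitrary strongly Rayleigh distribution, so that the observations need be neither independent nor identically distributed. A single determinantal sample or a single random spanning tree is allowed.

The covariance of the counts defines an electrical network, whose effective resistances are the Cramér–Rao bounds for the log-ratios of the pmf. Suppose the network is connected and the entropy integral of its resistance metric tends to zero. We prove that every element of the set then estimates each log-ratio with an asymptotically normal error that attains this bound. Moreover, the width of the set consistently estimates the variance. The alphabet size $k$ enters only through the integral, which is at most $\log k$ times the largest resistance. Under the same hypothesis the error of the maximum likelihood estimate can diverge.

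The proof shows that conditioning on all counts but two nearly preserves the effective resistance between the two remaining letters.

## 1 Introduction

Let $p$ be an unknown pmf on $\{1,\ldots,k\}$ with positive entries, where $k\ge2$. We observe counts $N=(N_1,\ldots,N_k)$ with total $n$ and distribution

$$P_p(N=t)=\frac{\nu(t)\,p^t}{f(p)},\qquad f(z)=\sum_t\nu(t)z^t,\qquad z^t=\prod_i z_i^{t_i}.\tag{1}$$

The weights $\nu(t)\ge0$ are known. Independent draws from $p$ correspond to $f(z)=(z_1+\cdots+z_k)^n$.

For independent draws, Jedynak and Khudanpur (2005) introduced the Maximum Likelihood Set (MLS), which consists of the pmf's under which the observed counts are a mode. They wanted a principled replacement for the equality constraints of maximum entropy estimation, and a rule for turning counts into ratios $p_a/p_b$ when $k$ is large. In their model the MLS contains the maximum likelihood estimate and stays within about one count of it. That model therefore cannot show whether matching the mode is a better principle than matching the mean.

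We show that it is, in a large class of models with dependent observations. We first describe the class and the existing estimates.

### 1.1 Strongly Rayleigh Counts

A polynomial is *stable* if it has no zero at which all variables have positive imaginary part. We assume throughout that $f$ is stable. Distributions with a stable generating polynomial are called *strongly Rayleigh* (Borcea, Brändén and Liggett, 2009). There are three standard sources.

* **Determinants.** Here $f(z)=\det(\sum_i z_iA_i)$ with $A_i$ positive semidefinite. This covers a projection determinantal sample whose items fall into $k$ classes of unknown weight. It also covers a random spanning tree with $k$ classes of edges.
* **Elementary symmetric polynomials.** With variables rescaled and identified, these describe conditional Poisson sampling without replacement.
* **Products of linear forms.** Here $f(z)=\prod_{s=1}^n\sum_i u_{si}z_i$, and observation $s$ equals $i$ with probability proportional to $u_{si}p_i$. This is the maximum entropy model that adds one feature per letter to given context-dependent weights, with the contexts held fixed. It includes the Luce, Bradley–Terry and Rasch models.

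### 1.2 The Cramér–Rao Bound as a Resistance

Let $\Sigma$ be the covariance matrix of $N$. Its rows sum to zero, and $w_{ij}=-\Sigma_{ij}$ is nonnegative for $i\ne j$ (Lemma 2 below). So $\Sigma$ is the Laplacian of a network with conductances $w_{ij}$. We assume that this network is connected, which is the condition for $p$ to be identifiable.

Since $\Sigma$ is the Fisher information for $\log p$, the Cramér–Rao bound for $\log(p_a/p_b)$ is the effective resistance

$$R_{ab}=(e_a-e_b)^T\Sigma^+(e_a-e_b).$$

It is the variance of the ideal linear error

$$\Lambda_{ab}=(e_a-e_b)^T\Sigma^+(N-EN).$$

Put $\rho=\max_{a,b}R_{ab}$. Let $\mathcal N(r)$ be the least number of sets of $R$-diameter at most $r$ that cover the alphabet. We define the *resistance entropy* by

$$\mathcal H=\int_0^\rho\log\mathcal N(r)\,dr,\qquad\text{so that}\qquad \rho\log2\le\mathcal H\le\rho\log k.\tag{2}$$

### 1.3 Maximum Likelihood Estimates

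The maximum likelihood estimate solves $E_pN=N$. For growing $k$ it has been studied mostly under independent paired comparisons; Fang et al. (2026) give a survey.

Asymptotic normality is known on complete graphs (Simons and Yao, 1999) and on random graphs (Gao, Shen and Zhang, 2023; Han, Tang and Xu, 2024). On general graphs, Hendrickx, Olshevsky and Saligrama (2020) identified resistance as the measure of difficulty when each edge carries many comparisons. Chen (2023) bounds pairwise errors by resistances, up to logarithms and residual terms, under a further sample size condition. The bound of Han, Luo and Xu (2026) contains a resistance term and a spectral gap term.

All these analyses use the independence of the comparisons. For determinantal processes, Brunel et al. (2017) study maximum likelihood from many independent samples. We know of no earlier efficiency theorem for general strongly Rayleigh counts with growing $k$.

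### 1.4 Conditional Estimates

Many nuisance parameters can bias the maximum likelihood estimate (Neyman and Scott, 1948). The classical remedy is to condition on their sufficient statistics (Andersen, 1970). We will see that the MLS does this for all pairs $a,b$ at once.

The difficulty is to show that fixing the other $k-2$ counts exactly leaves almost all the information about $p_a/p_b$. A central limit theorem, such as that of Ghosh, Liggett and Pemantle (2017) for fixed $k$, does not decide this. Section 3 does.

## 2 The Local Maximum Likelihood Set

The *neighbors* of $t$ are the vectors $t+e_i-e_j$. For $\nu(t)>0$, define the *local MLS* as the set of positive pmf's under which no neighbor is more probable than $t$:

$$\mathcal M(t)=\{\tilde p:\ \alpha_{ij}\tilde p_i\le\tilde p_j\ \text{ for all }i,j\},\qquad \alpha_{ij}=\frac{\nu(t+e_i-e_j)}{\nu(t)}.\tag{3}$$

For independent draws from $p$, comparison with the neighbors is equivalent to comparison with all counts (Jedynak and Khudanpur, 2005, Proposition 1). In general, comparison with all counts defines a subset of $\mathcal M(t)$. Our error bounds apply to that subset, but we do not prove that it is nonempty.

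### 2.1 Characterization

**Proposition 1.** *If $\nu(t)>0$, then $\alpha_{ij}\alpha_{jl}\le\alpha_{il}$ for all $i,j,l$. The set $\mathcal M(t)$ contains the pmf*

$$p_i^*\ \propto\ \Big(\sum_l\alpha_{il}\Big)^{-1}.\tag{4}$$

*As $\tilde p$ ranges over $\mathcal M(t)$, the quantity $\log(\tilde p_a/\tilde p_b)$ ranges over an interval of length*

$$W_{ab}=\log\frac{\nu(t)^2}{\nu(t+e_a-e_b)\,\nu(t-e_a+e_b)}\in[0,\infty].\tag{5}$$

Inequalities of this "rhombus" type for stable polynomials go back to Speyer (2005) and Brändén (2010). All proofs are in the Appendix.

### 2.2 Motivating Examples

For independent draws from $p$ we have $\alpha_{ij}=t_j/(t_i+1)$ when $i\ne j$. Then (4) is exactly Laplace's rule $p_i^*\propto t_i+1$. Also

$$W_{ab}=\log\Big(1+\frac1{t_a}\Big)+\log\Big(1+\frac1{t_b}\Big),\qquad R_{ab}=\frac1{np_a}+\frac1{np_b}.$$

So the width of the MLS approximates the variance of the estimate.

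For a product of linear forms, $\nu(t)\prod_it_i!$ is the permanent of a nonnegative matrix. The estimate (4) can then be computed to relative accuracy $1/n$ in randomized polynomial time (Jerrum, Sinclair and Vigoda, 2004). We make no computational claim for general $f$.

### 2.3 Efficiency

Write $D_{ab}(\tilde p)=\log(\tilde p_a/\tilde p_b)-\log(p_a/p_b)$, and evaluate $W_{ab}$ at $t=N$. The following is our main result. The constants $c,C>0$ are absolute.

**Proposition 2.** *Let $f$ be stable, let the network be connected, and suppose $\mathcal H\le c$. Let $1\le L\le c/\rho$ and put $\delta=\mathcal H+\sqrt{\rho L}$. For each $a\ne b$, with probability at least $1-9e^{-L}$,*

$$\sup_{\tilde p\in\mathcal M(N)}|D_{ab}(\tilde p)-\Lambda_{ab}|\le C\delta^{1/3}\sqrt{R_{ab}L}\qquad\text{and}\qquad\Big|\frac{W_{ab}}{R_{ab}}-1\Big|\le C\delta.\tag{6}$$

There is no assumption on the range of the $p_i$, on degrees, or on a spectral gap. The remainder is measured against the pair's own standard error, even when $R_{ab}$ is far smaller than $\rho$.

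**Proposition 3.** *Let $f$ be stable and the network connected.*

*(i) Consider any sequence of such models with $\mathcal H\to0$, any pairs $a\ne b$, and any selection $\tilde p\in\mathcal M(N)$. Then both $D_{ab}(\tilde p)/\sqrt{R_{ab}}$ and $D_{ab}(\tilde p)/\sqrt{W_{ab}}$ converge in law to the standard normal. This limit is optimal in the sense of the convolution and local asymptotic minimax theorems.*

*(ii) If $\rho\log k\le c$, then with probability at least $1-k^{-2}$,*

$$|D_{ab}(\tilde p)|\le C\sqrt{R_{ab}\log k}\qquad\text{for all }a\ne b\text{ and all }\tilde p\in\mathcal M(N).$$

In particular, when $\mathcal H\to0$, the interval $\log(\tilde p_a/\tilde p_b)\pm1.96\sqrt{W_{ab}}$ has asymptotic coverage 95%. One may also select the element closest to a prior pmf, as Jedynak and Khudanpur do, without losing efficiency.

The condition $\mathcal H\to0$ can be weaker than $\rho\log k\to0$. For a path with equal conductances, $\mathcal H=O(\rho)$ whatever the value of $k$.

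## 3 Conditioning on the Other Counts

Let

$$V_{ab}=\operatorname{Var}(N_a\mid N_i,\ i\ne a,b).$$

For a Gaussian vector with covariance $\Sigma$, this variance equals $1/R_{ab}$. Proposition 2 rests on the fact that the same is nearly true for strongly Rayleigh counts.

**Proposition 4.** *Under the hypotheses of Proposition 2, for each $a\ne b$,*

$$P\Big(|V_{ab}R_{ab}-1|>C\big(\mathcal H+\sqrt{\rho L}\big)\Big)\le5e^{-L}.\tag{7}$$

The proof reveals the counts one at a time. Revealing a count replaces the star around that letter by a clique, as in Gaussian elimination, and adds a random error. Stability forces the error to be dominated by that clique (Lemma 4). This takes the place of independence.

We borrow from Kyng and Sachdeva (2016), who analyzed a Laplacian solver, the idea of eliminating vertices in random order and treating the errors as a martingale. In place of their matrix concentration inequality, we add a small quartic term to the Dirichlet energy. Each elimination shifts this energy by an amount proportional to the variance of the error, which gives an exponential supermartingale (Lemma 5).

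## 4 Comparison with Maximum Likelihood

Proposition 3 is false for the maximum likelihood estimate. Paired comparisons, for which $f$ is a product of factors $z_i+z_j$, suffice to show this. The example places many copies of the Neyman–Scott bias in series.

**Proposition 5.** *There are paired comparison models, indexed by $m\to\infty$, with $k\sim m^6$, $\max_{a,b}p_a/p_b=4$ and $\rho=O(1/m)$, in which the following hold with probability tending to one. The maximum likelihood estimate exists and misses one fixed log-ratio by at least $m/6$. Every element of $\mathcal M(N)$ estimates all log-ratios to within $O(\sqrt{\log m/m})$.*

Two further examples show the role of our hypotheses.

First, the condition in Proposition 3(ii) is sharp up to the constant. Take $n=\lceil\frac12k\log k\rceil$ independent uniform draws, so that $\rho\log k\to4$. With probability tending to one some letter is unseen, and the log-ratios over $\mathcal M(N)$ are unbounded.

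Second, $R_{ab}\to0$ alone is not enough. Join $a$ to $b$ by $s^2$ disjoint paths, each made of $s$ single comparisons, with $p$ uniform. Then $R_{ab}=4/s$. However, $W_{ab}=\infty$ unless all outcomes along some path point the same way, which has probability at most $2s^22^{-s}$.

## 5 Conclusion

For strongly Rayleigh counts, the local MLS is never empty and contains a generalization of Laplace's rule. When the network is connected and $\mathcal H\to0$, its elements are efficient for each log-ratio and its widths estimate the variances. Matching the mean can fail under the same assumptions.

We leave two questions open. The first is whether $\rho\to0$ suffices for a single pair. The second is whether some element of $\mathcal M(t)$ always makes $t$ a global mode.

## A Appendix

The constants $c,C$ may change from line to line, and $d_0$ is a large absolute constant. In the lemmas we absorb $p$ into $f$, so that $f(z)=Ez^N$. *Tilting* by $\theta$ means reweighting by $e^{\theta\cdot N}$. The open upper half-plane is $\mathbb H$. We use four standard facts; see Wagner (2011) for the closure properties.

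* **(F1)** Differentiation, positive rescaling of variables, and fixing a variable at a real value turn a stable polynomial into a stable or zero polynomial. So tilting, and conditioning on a count, preserve our class.
* **(F2)** If $f$ is stable, then $\operatorname{Im}(\partial_if/f)\le0$ on $\mathbb H^k$.
* **(F3)** Each count is distributed as a sum of independent Bernoulli variables. In particular, its law is log-concave.
* **(F4)** A real rational function with nonnegative imaginary part on $\mathbb H$ has the form $\beta_0+\beta_1s+\sum_i\gamma_i/(s_i-s)$, with $\beta_1\ge0$, $\gamma_i>0$ and $s_i$ real.

### A.1 Consequences of Stability

**Lemma 1.** *Let $g$ be a quotient of two homogeneous stable polynomials with nonnegative coefficients. Suppose $g$ has degree one and $\operatorname{Im}g\ge0$ on $\mathbb H^k$. Put $\psi(\theta)=\log g(e^\theta)$. Then $q=\nabla\psi(0)$ is a pmf, and for all real $x$,*

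$$|x^T\nabla^2\psi(0)x|\le\operatorname{Var}_q(x):=\sum_iq_ix_i^2-\Big(\sum_iq_ix_i\Big)^2.$$

*Proof.* By continuity, $\operatorname{Im}g(\mathbf 1+\sqrt{-1}\,se_i)\ge0$ for small $s>0$, so $q_i\ge0$. Homogeneity gives $\sum_iq_i=1$. It also shows that adding a constant to $x$ changes neither side, so we may assume $x>0$.

The function $G(s)=g(\mathbf 1+sx)$ has the form (F4), with all poles negative. Hence

$$0\ge G''(0)/G(0)=x^T\nabla^2\psi(0)x-\operatorname{Var}_q(x).$$

The same argument applies to $1/g(1/z_1,\ldots,1/z_k)$. This replaces $\psi(\theta)$ by $-\psi(-\theta)$, which has the same gradient and the opposite Hessian at $0$. □

Write $S_v(x)=\sum_{i\ne v}w_{vi}(x_i-x_v)^2$, so that $\sum_vS_v(x)=2x^T\Sigma x$.

**Lemma 2.** *All $w_{vi}$ are nonnegative. For $x\in[0,1]^k$, the function $K(s)=\log Ee^{s\,x\cdot(N-EN)}$ satisfies*

$$\tfrac12s^2e^{-|s|}\,x^T\Sigma x\ \le\ K(s)\ \le\ \tfrac12s^2e^{|s|}\,x^T\Sigma x.\tag{8}$$

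*Proof.* Let $\kappa_v$ be the joint cumulant of $N_v$, $x\cdot N$, $x\cdot N$. We claim that $|\kappa_v|\le S_v(x)$. For this we may assume $\mu=EN_v>0$, and shift $x$ so that $x_v=0$.

Apply Lemma 1 to $g=f/\partial_vf$, for which $\psi(\theta)=\theta_v-\log E_\theta N_v$. For $i\ne v$ we get $q_i=w_{vi}/\mu\ge0$. With $A=\sum_iq_ix_i$, the lemma reads

$$|A^2-\kappa_v/\mu|\le S_v(x)/\mu-A^2,$$

which proves the claim.

The total count is fixed, so $\sum_v\kappa_v=0$. For $x\in[0,1]^k$ it follows that

$$|K'''(0)|=\Big|\sum_v(x_v-\tfrac12)\kappa_v\Big|\le K''(0).$$

By tilting, $|K'''|\le K''$ everywhere. Integration gives (8). □

**Proof of Proposition 1.** The inequality is trivial if $j\in\{i,l\}$. For $i=l\ne j$, it is the log-concavity of $N_i$ given the counts other than $N_i,N_j$.

Let $i,j,l$ be distinct. We may assume $s=t-e_j-e_l\ge0$, since otherwise the left side vanishes. Extract from $f$ the coefficient of $\prod_{h\ne i,j,l}z_h^{t_h}$. Then differentiate $s_i$ times in $z_i$ and $s_l$ times in $z_l$. The result is a homogeneous stable polynomial $g(z_i,z_j,z_l)$.

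By Lemma 2, $g\,\partial_i\partial_lg\le\partial_ig\,\partial_lg$ at positive points, and hence at $(0,1,0)$. The factorials cancel, leaving

$$\nu(s+2e_j)\,\nu(s+e_i+e_l)\le\nu(s+e_i+e_j)\,\nu(s+e_j+e_l).$$

This is $\alpha_{ij}\alpha_{jl}\le\alpha_{il}$.

Consequently, for any positive numbers $\gamma_l$, the pmf $\tilde p_i\propto1/\sum_l\gamma_l\alpha_{il}$ satisfies (3). Equal $\gamma_l$ give (4). The constraints imply $\alpha_{ba}\le\tilde p_a/\tilde p_b\le1/\alpha_{ab}$. Letting $\gamma$ concentrate on $a$ or on $b$ approaches the two endpoints, and $\mathcal M(t)$ is convex. □

### A.2 Revealing One Count

The next lemma is a standard local estimate, included for completeness.

**Lemma 3.** *Let $J$ be a sum of independent Bernoulli variables, with law $P$, mean $\mu$ and variance $d\ge d_0$. For integers $j$ with $|j-\mu|\le d/2$,*

$$\log\frac{P(j-1)}{P(j)}=\frac{j-\mu}d+O\Big(\frac{d+(j-\mu)^2}{d^2}\Big),$$

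$$\log\frac{P(j)^2}{P(j-1)P(j+1)}=\frac1d+O\Big(\frac{\sqrt d+|j-\mu|}{d^2}\Big).$$

*Proof.* Under a tilt $s$, the variance lies between $de^{-|s|}$ and $de^{|s|}$. So some $s\in[-1,1]$ moves the mean to $j$, and

$$s=(j-\mu)/d+O((j-\mu)^2/d^2).$$

Let $Q$ be the tilted law. Its variance is $\sigma^2=d(1+O(|s|))$.

On $[-\pi,\pi]$, the characteristic function of a centered Bernoulli variable of variance $b$ has modulus at most $e^{-2b\tau^2/\pi^2}$. It differs from $e^{-b\tau^2/2}$ by $O(b|\tau|^3)$. By telescoping,

$$|E_Qe^{\sqrt{-1}\,\tau(J-j)}-e^{-\sigma^2\tau^2/2}|\le C\sigma^2|\tau|^3e^{-c\sigma^2\tau^2}.$$

Fourier inversion against $1$, $2-2\cos\tau$ and $\sin\tau$ gives

$$Q(j)=\frac{1+O(1/\sigma)}{\sigma\sqrt{2\pi}},\qquad 2Q(j)-Q(j-1)-Q(j+1)=\frac{1+O(1/\sigma)}{\sigma^3\sqrt{2\pi}},$$

and $Q(j+1)-Q(j-1)=O(\sigma^{-3})$. So both numbers $\log(Q(j\pm1)/Q(j))$ are $O(\sigma^{-2})$, and their sum is $-\sigma^{-2}+O(\sigma^{-3})$. Undoing the tilt gives the lemma. □

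Fix a letter $v$. Let $J=N_v$ have mean $\mu$ and variance $d\ge d_0$, and put $Z=(J-\mu)/\sqrt d$. On the other letters, define the pmf $q_i=w_{vi}/d$ and the seminorm $\|x\|^2=\operatorname{Var}_q(x)$.

Let $\Sigma'$ be the Laplacian on these letters with conductances $w_{il}+dq_iq_l$. This is the Schur complement of $\Sigma$. Let $\Sigma^{(j)}$ be the covariance of their counts given $J=j$, and put

$$M_j=\Sigma^{(j)}-\Sigma'.$$

This matrix has zero row sums. Finally, let $\mathcal G=\{|J-\mu|\le c_0d\}$, where $0<c_0\le1/4$.

**Lemma 4.** *For all $x,y$,*

$$|x^TM_jy|\le C(\sqrt d+|j-\mu|)\,\|x\|\,\|y\|\qquad\text{if }|j-\mu|\le d/4,\tag{9}$$

$$|x^TE[M_J1_{\mathcal G}]\,y|\le C'\|x\|\,\|y\|.\tag{10}$$

*Here $C$ is absolute and $C'$ depends only on $c_0$.*

*Proof.* By polarization we may take $y=x$. We may also assume $\sum_iq_ix_i=0$. Put $X=\sum_{i\ne v}x_iN_i$, $g(j)=E[X\mid J=j]-EX$ and $m_j=x^TM_jx$. Since $\operatorname{Var}X=x^T\Sigma'x$, the law of total variance gives

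$$Em_J=-Eg(J)^2.\tag{11}$$

*Step 1: conditional means.* Represent $J$ in law as a constant plus $\sum_rB_r$. The $B_r$ are independent Bernoulli variables with means $\pi_r\in(0,1)$ and variances $d_r$. Let $\beta_r(j)=P(B_r=1\mid J=j)$.

For $i\ne v$, the rational function $E[N_iz^J]/Ez^J$ has nonpositive imaginary part on $\mathbb H$, by (F2) and continuity. It is bounded on $(0,\infty)$. By (F4) it equals

$$\text{const}-\sum_ra_{ri}\frac{\pi_rz}{1-\pi_r+\pi_rz},\qquad a_{ri}\ge0,$$

where we take equal coefficients for equal $\pi_r$. The fraction in this sum is $E[B_rz^J]/Ez^J$. Therefore

$$E[N_i\mid J=j]=\text{const}-\sum_ra_{ri}\beta_r(j).$$

Since $\sum_{i\ne v}N_i=n-J$, uniqueness of partial fractions gives $\sum_ia_{ri}=1$. Taking covariances with $J$ gives $\sum_ra_{ri}d_r=w_{vi}$.

Put $y_r=\sum_ia_{ri}x_i$. Then $g(j)=-\sum_ry_r(\beta_r(j)-\pi_r)$, and

$$\sum_rd_ry_r=0,\qquad\sum_rd_ry_r^2\le d\|x\|^2,\qquad\sum_rd_r|y_r|\le d\|x\|.\tag{12}$$

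*Step 2: the central range.* Let $|j-\mu|\le d/4$. The log-odds of $\beta_r(j)$ exceed those of $\pi_r$ by

$$\tau_r(j)=\log\frac{P(J-B_r=j-1)}{P(J-B_r=j)}.$$

Lemma 3, applied to $J-B_r$, gives

$$\tau_r(j)=\frac{j-\mu}d+O\Big(\frac{d+(j-\mu)^2}{d^2}\Big)=O(1),\qquad\tau_r(j+1)-\tau_r(j)=O(1/d).$$

As a function of the shift $\tau$ in log-odds, the probability has derivative $d_r$ at $0$. Its first two derivatives are bounded by $d_re^{|\tau|}$. Hence

$$\beta_r(j)-\pi_r=d_r\Big[\frac{j-\mu}d+O\Big(\frac{d+(j-\mu)^2}{d^2}\Big)\Big],\qquad\beta_r(j+1)-\beta_r(j)=O(d_r/d).$$

The leading term cancels in $g$ by (12). Writing $q_i^{(j)}=E[N_i\mid J=j]-E[N_i\mid J=j+1]$, we obtain

$$|g(j)|\le C\Big(1+\frac{(j-\mu)^2}d\Big)\|x\|,\qquad q_i^{(j)}\le Cq_i.\tag{13}$$

*Step 3: the mean of $m_J$.* We have $g(J)=-E[Y\mid J]$ with $Y=\sum_ry_r(B_r-\pi_r)$. Under the tilts $e^{\pm J/10}$, the second moment of $Y$ is at most $Cd^2\|x\|^2$, by (12). Also $Ee^{\pm(J-\mu)/10}\le e^{d/100}$. Thus

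$$E[g(J)^2;\ |J-\mu|>d/4]\le Cd^2e^{-d/40+d/100}\|x\|^2\le C\|x\|^2.$$

Together with (11), (13) and $EZ^4\le4$, this gives

$$|Em_J|\le C\|x\|^2.\tag{14}$$

*Step 4: the increments of $m_j$.* Write $f=\sum_jz_v^jf_j$, and let $j$ and $j+1$ lie in the support of $J$. Apply (F2) to $\partial_v^jf$ and let $z_v\to0$. This shows that $f_j/f_{j+1}$ satisfies the hypotheses of Lemma 1. The gradient there is $q^{(j)}$ and the Hessian is $\Sigma^{(j)}-\Sigma^{(j+1)}$. So

$$|m_{j+1}-m_j|\le b_j:=\sum_iq_i^{(j)}x_i^2.$$

By (13), $b_j\le C\|x\|^2$ when $|j-\mu|\le d/4$.

To handle the other indices, put $\gamma_j=\operatorname{Cov}(J,1_{J>j})\ge0$. Then $w_{vi}=\sum_j\gamma_jq_i^{(j)}$, so $\sum_j\gamma_jb_j=d\|x\|^2$. If $j>\mu+d/4$, then $P(J>j)\le4\gamma_j/d$. If $j<\mu-d/4$, then $P(J\le j)\le4\gamma_j/d$.

Let $j_0=\lceil\mu\rceil$ and sum the increments from $j_0$ to $J$. For every event $\mathcal A$ we get

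$$E[|m_J-m_{j_0}|;\mathcal A]\le\big(C\,E[|J-j_0|;\mathcal A]+4\big)\|x\|^2.\tag{15}$$

With $\mathcal A$ the whole space, (14) and (15) give $|m_{j_0}|\le C\sqrt d\,\|x\|^2$. The bound on the central increments then gives (9).

Finally, $E[|J-\mu|;\mathcal G^c]\le1/c_0$ and $P(\mathcal G^c)\le1/(c_0^2d)$. So (15) and the bound on $m_{j_0}$ give $E[|m_J|;\mathcal G^c]\le C'\|x\|^2$. With (14), this proves (10). □

### A.3 A Quartic Conductance

Fix $0<|\lambda|\le1/100$ and put $h(s)=s^2+\lambda s^4$. For a symmetric matrix $M$ with zero row sums, let

$$\Phi_M(x)=-\sum_{i<l}M_{il}\,h(x_i-x_l).$$

For a Laplacian $\Sigma$ and two letters $a,b$, let

$$\mathcal E(\Sigma)=\min\{\Phi_\Sigma(x):\ 0\le x_i\le1,\ x_a=1,\ x_b=0\}.$$

By the Dirichlet principle, $\mathcal E(\Sigma)$ lies between $1-|\lambda|$ and $1+|\lambda|$ times the effective conductance between $a$ and $b$.

**Lemma 5.** *There are absolute choices of $c_0,c_1,d_0$ with the following property. Let $v\notin\{a,b\}$ have variance $d\ge d_0$, let $\varphi$ attain $\mathcal E(\Sigma)$, and put $\eta=c_1\lambda$. Then*

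$$E\Big[1_{\mathcal G}\exp\big\{\eta\big(\mathcal E(\Sigma)-\mathcal E(\Sigma^{(J)})\big)\big\}\Big]\le\exp\big\{C|\eta|S_v(\varphi)/d\big\}.$$

*Proof.* Put $u=\|\varphi\|$. Then $u^2\le1/4$ and $u^2\le S_v(\varphi)/d$. Let $x$ be a feasible vector on the letters other than $v$. Write $\bar x=\sum_iq_ix_i$, $\xi=x-\bar x$ and $s=\|x-\varphi\|$.

*Step 1: star and clique.* If $\xi,\xi'$ are independent under $q$, then $\frac12E\,h(\xi-\xi')=E\,h(\xi)+3\lambda\|x\|^4$. Hence

$$\Phi_{\Sigma'}(x)=\Phi_\Sigma(x,\bar x)+3\lambda d\|x\|^4,\tag{16}$$

where $(x,\bar x)$ extends $x$ by the value $\bar x$ at $v$.

*Step 2: the perturbation.* Suppose $|y^TMy'|\le A\|y\|\|y'\|$ for all $y,y'$. With powers taken entrywise,

$$\Phi_M(x)=\xi^TM\xi+\lambda\big(4(\xi^3)^TM\xi-3(\xi^2)^TM\xi^2\big).$$

The entries of $\xi$ lie in $[-1,1]$, where the square and the cube have Lipschitz constants 2 and 3. It follows that

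$$|\Phi_M(\varphi)|\le2Au^2,\qquad|\Phi_M(x)-\Phi_M(\varphi)|\le2As(2u+s).\tag{17}$$

On $\mathcal G$, (9) allows $M=M_J$ with $A=C\sqrt d\,(1+|Z|)$. Choose $c_0$ small and $d_0$ large so that $A\le d/4$ on $\mathcal G$.

*Step 3: the case $\lambda>0$.* Since $h''\ge2$ and $\varphi$ is a minimizer,

$$\Phi_\Sigma(x,\bar x)\ge\mathcal E(\Sigma)+S_v\big((x,\bar x)-\varphi\big)\ge\mathcal E(\Sigma)+ds^2.$$

Also $\|x\|^4\ge u^4-4u^3s$. By (16) and (17), on $\mathcal G$,

$$\Phi_{\Sigma^{(J)}}(x)\ge\mathcal E(\Sigma)+3\lambda du^4+\Phi_{M_J}(\varphi)+\tfrac12ds^2-(12\lambda du^3+4Au)s.$$

The last two terms sum to at least $-144\lambda^2du^6-16A^2u^2/d$, and $144\lambda^2u^2\le\lambda$. So

$$\mathcal E(\Sigma^{(J)})\ge\mathcal E(\Sigma)+2\lambda du^4+\Phi_{M_J}(\varphi)-Cu^2(1+Z^2).$$

*Step 4: the case $\lambda<0$.* The function $y\mapsto\sum_iq_ih(\varphi_i-y)$ has second derivative at least 1 on $[0,1]$. Its derivative at $\bar\varphi$ is at most $4|\lambda|u^2$ in absolute value. Replacing $\varphi_v$ by $\bar\varphi$ therefore raises $\Phi_\Sigma$ by at most $8\lambda^2du^4$. Using $\varphi$ as a test vector in (16) gives

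$$\mathcal E(\Sigma^{(J)})\le\mathcal E(\Sigma)-2|\lambda|du^4+\Phi_{M_J}(\varphi).$$

*Step 5: exponential moments.* Put $X=\Phi_{M_J}(\varphi)1_{\mathcal G}$. In both cases, on $\mathcal G$,

$$\eta\big(\mathcal E(\Sigma)-\mathcal E(\Sigma^{(J)})\big)\le-2\eta\lambda du^4-\eta X+C|\eta|u^2(1+Z^2).\tag{18}$$

By (9), (10) and (17), $|EX|\le Cu^2$ and $|X|\le C\sqrt d\,u^2(1+|Z|1_{\mathcal G})$. By Bernstein's inequality, $E\exp(cZ^21_{\mathcal G})\le2$. So $X$ is sub-Gaussian, and

$$Ee^{-2\eta X}\le\exp(C|\eta|u^2+C\eta^2du^4).$$

For $c_1$ small, Jensen's inequality gives

$$E\exp\{2C|\eta|u^2(1+Z^21_{\mathcal G})\}\le e^{C''|\eta|u^2}$$

with $C''$ absolute. Apply the Cauchy–Schwarz inequality to (18), and take $c_1$ so small that $C\eta^2\le2\eta\lambda$. The negative term in $du^4$ then absorbs the positive one. □

### A.4 Proofs of the Main Results

**Proof of Proposition 4.**

*The order of elimination.* For $m\ge0$, let $\varepsilon_m=\min\{r\ge0:\mathcal N(r)<2^{2^m}\}$. This sequence is nonincreasing, starts at $\varepsilon_0=\rho$, and is eventually zero. Moreover,

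$$\sum_m2^m\varepsilon_m\le2\int_0^\rho\log_2\mathcal N(r)\,dr\le3\mathcal H.\tag{19}$$

Let $A_0=\{a,b\}$. For $m\ge1$, form $A_m$ by adding to $A_{m-1}$ one letter from each set of an optimal cover at scale $\varepsilon_m$. Then $|A_m|\le2^{2^m+1}$, and every letter is within resistance $\varepsilon_m$ of $A_m$.

Stage $m$ reveals the counts of $A_{m+1}\setminus A_m$, in a uniformly random order independent of $N$. We run the stages in decreasing order of $m$. By (F1), the unrevealed counts remain strongly Rayleigh given the past. At the end only $a$ and $b$ remain, and the conductance between them is $V_{ab}$.

*Tracked pairs.* For each letter $v$ of stage $m$, choose $v^*\in A_m$ with $R_{vv^*}\le\varepsilon_m$. We track the pair $(v,v^*)$ until $v$ is selected, and say that it has level $m$. We track $(a,b)$ throughout, with level $0$.

We abort the process in either of two cases:

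1. The current effective conductance of a tracked pair leaves the range from $1/2$ to $2$ times its initial value.
2. The event $\mathcal G$, defined for the current conditional law, fails for the count being revealed.

The variance of a count is at least the effective conductance from its letter to any other letter. So before an abort, a letter selected in stage $m$ has conditional variance

$$d\ge1/(2\varepsilon_m)\ge d_0.$$

By Bernstein's inequality, it causes an abort of the second kind with probability at most $2e^{-c/\varepsilon_m}$.

*One pair.* Fix a tracked pair of level $m$ and initial resistance $R\le\varepsilon_m$. Fix $y>0$ with $\sqrt{\varepsilon_my}\le1/100$, and take $\lambda=\pm\sqrt{\varepsilon_my}$. After $i$ steps, let $\Sigma_i$ be the covariance, $\mathcal E_i$ the pair's quartic conductance, and $\varphi_i$ a minimizer.

Suppose the next selected letter $v$ belongs to stage $m'$. While the pair is tracked, $m'\ge m$. Put

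$$\omega_i=\varepsilon_{m'}\,\frac{S_v(\varphi_i)}{\varphi_i^T\Sigma_i\varphi_i}\in[0,\varepsilon_m],$$

with $S_v$ computed in the current network. Put $\omega_i=0$ once tracking has ended or the process has aborted. Before an abort, $\varphi_i^T\Sigma_i\varphi_i\le3/R$. Hence

$$S_v(\varphi_i)/d\le6\omega_i/R.\tag{20}$$

If $j$ letters are left in the stage, then the conditional mean of $\omega_i$ is at most $2\varepsilon_{m'}/j$, because $\sum_vS_v(\varphi_i)=2\varphi_i^T\Sigma_i\varphi_i$. By (19), these deterministic bounds sum to at most $C\mathcal H$. Since $e^s\le1+2s$ on $[0,1]$,

$$E\exp\Big(\sum_i\omega_i/\varepsilon_m\Big)\le e^{C\mathcal H/\varepsilon_m}.$$

So, outside an event of probability $e^{-y}$,

$$\sum_i\omega_i\le C\mathcal H+\varepsilon_my.\tag{21}$$

Now consider the process

$$\exp\Big\{\eta(\mathcal E_0-\mathcal E_i)-\frac{C|\eta|}R\sum_{l<i}\omega_l\Big\}.$$

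Set it to zero at an abort of the second kind. Freeze it at an abort of the first kind, or when tracking ends. By Lemma 5, applied after each letter is selected, and by (20), it is a nonnegative supermartingale. So it stays below $e^y$ outside an event of probability $e^{-y}$.

Combining this with (21) and $R\le\varepsilon_m$ gives

$$\operatorname{sign}(\lambda)\,R(\mathcal E_0-\mathcal E_i)\le C(\mathcal H+\sqrt{\varepsilon_my}).$$

Use both signs of $\lambda$. Outside an event of probability $4e^{-y}$, the pair's effective conductance $\Gamma_i$ satisfies

$$|R\,\Gamma_i-1|\le C(\mathcal H+\sqrt{\varepsilon_my}).\tag{22}$$

This holds at every time reached while the pair is tracked and no abort of the second kind has occurred. That includes the time of an abort of the first kind.

*All pairs.* Take $y=c_2/\varepsilon_m$, with $c_2$ a small absolute constant. For $\mathcal H$ small, the right side of (22) is below $1/2$. So the pair causes an abort with probability at most $4e^{-c_2/\varepsilon_m}$.

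We have both $1/\varepsilon_m\ge1/\rho$ and $1/\varepsilon_m\ge2^m/(3\mathcal H)$. For $\mathcal H$ small, the total probability of an abort is therefore at most

$$\sum_{m:\ \varepsilon_m>0}6|A_{m+1}|\,e^{-c_3/\varepsilon_m}\le e^{-c_3/(2\rho)},$$

with $c_3>0$ absolute. This is at most $e^{-L}$ when $L\le c/\rho$. Finally, apply (22) to $(a,b)$ with $y=L$. □

**Proof of Proposition 2.** Write $R=R_{ab}$ and $V=V_{ab}$. Given the other counts, $N_a$ is a Bernoulli sum with some law $P$, mean $\mu$ and variance $V$. By (3), every $\tilde p\in\mathcal M(N)$ satisfies

$$\log\frac{P(N_a-1)}{P(N_a)}\le D_{ab}(\tilde p)\le\log\frac{P(N_a)}{P(N_a+1)}.$$

This interval has length $W_{ab}$.

Let $\mathcal F=\{|VR-1|\le C\delta\}$. By Proposition 4 it has probability at least $1-5e^{-L}$. Put $\Delta=N_a-\mu$. On $\mathcal F$, Bernstein's inequality gives $|\Delta|\le C\sqrt{L/R}\le V/2$, except with conditional probability $2e^{-L}$. Since $\sqrt{RL}\le\delta$, Lemma 3 then yields

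$$W_{ab}=R(1+O(\delta)),\qquad D_{ab}(\tilde p)=R\Delta+O(\delta\sqrt{RL}).\tag{23}$$

It remains to compare $R\Delta$ with $\Lambda_{ab}$. Let $\varphi\in[0,1]^k$ be the harmonic potential with $\varphi_a=1$ and $\varphi_b=0$, and let $Y=\varphi\cdot(N-EN)$. Then $\Lambda_{ab}=RY$ and $\operatorname{Var}Y=1/R$. Moreover $Y=\Delta+U$, where $U$ is a function of the other counts.

Apply the upper bound in (8) to $Y$. Apply the lower bound, conditionally on the other counts, to $\Delta$. For $|s|\le1$ this gives

$$E[e^{sU}1_{\mathcal F}]\le\exp\{Cs^2(|s|+\delta)/R\}.$$

Take $|s|=\delta^{-1/3}\sqrt{RL}$, which is at most $\delta^{2/3}$. The exponent is then at most $CL$. By Markov's inequality, on $\mathcal F$ and outside an event of probability $2e^{-L}$,

$$R|U|\le C\delta^{1/3}\sqrt{RL}.$$

Together with (23), this proves (6). □

**Proof of Proposition 3.** (i) By (2), $R\le\rho\to0$. By (8), the log moment generating function of $\Lambda_{ab}/\sqrt R=\sqrt R\,Y$ converges to $s^2/2$. Proposition 2, with $L$ fixed and arbitrarily large, then gives both limits.

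For optimality, consider the submodel $p_i^{(s)}\propto p_i\exp(s\sqrt R\,\varphi_i)$. It moves $\log(p_a/p_b)$ by $s\sqrt R$. Its log-likelihood ratio is

$$s\sqrt R\,Y-s^2/2+o(1).$$

So it is locally asymptotically normal with unit information. The theorems of Hájek and Le Cam apply (van der Vaart and Wellner, 1996, Theorems 3.11.2 and 3.11.5). On the scale $\sqrt R$, the limit law of any regular estimator is a convolution with the standard normal. For symmetric bowl-shaped losses, no estimator has smaller local asymptotic minimax risk than that of the standard normal.

(ii) Take $L=8\log k$. By (8) with $s=\pm\sqrt{R_{ab}L}$, we have $|\Lambda_{ab}|\le C\sqrt{R_{ab}L}$ except with probability $2e^{-L}$. Combine this with Proposition 2 and sum over pairs. The failure probability is at most $11\binom k2k^{-8}\le k^{-2}$. □

**Proof of Proposition 5.** Take $m^2$ blocks. Block $\ell$ has a letter $a_\ell$ of weight 4, a letter $b_\ell$ of weight 1, and $m^4$ middle letters of weight 2. Compare each middle letter $m$ times with $a_\ell$ and $m$ times with $b_\ell$. Link the blocks by comparing $a_\ell$ with $b_{\ell+1}$ a total of $m^6$ times.

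The conductances are $2m/9$ inside blocks and $4m^6/25$ on links. The series and parallel laws give $\rho=O(1/m)$. The claim about $\mathcal M(N)$ now follows from Proposition 3(ii).

With probability tending to one, both outcomes occur on every edge, so the maximum likelihood estimate exists. The likelihood factors over blocks and links.

In one block, let $X_i$ and $Y_i$ be the fractions of comparisons against middle letter $i$ won by $a_\ell$ and by $b_\ell$. Let $P_i,Q_i$ be their fitted values, and let $\hat\psi$ be the fitted value of $\log(p_{a_\ell}/p_{b_\ell})$. Put $s_i=X_i+Y_i-1$ and $T_i=P_i-Q_i$. Bars denote averages over $i$.

The likelihood equations give $P_i+Q_i=1+s_i$ and $\bar T=\bar X-\bar Y$. The log-odds of $P_i$ and $Q_i$ differ by $\hat\psi$. This is equivalent to

$$2T_i=\tau(1-s_i^2+T_i^2),\qquad\tau=\tanh(\hat\psi/2).\tag{24}$$

We have $E(X_i-Y_i)=1/3$ and $Es_i^2=4/(9m)$. By Chebyshev's inequality, except with probability $O(m^{-3})$,

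$$\bar T\ge\frac13-\frac1{100m},\qquad\overline{s^2}\ge\frac2{5m}.$$

On this event $\tau>0$. Let $T_0=\tanh(\hat\psi/4)$, so that $2T_0=\tau(1+T_0^2)$. Equation (24) gives $0\le T_i\le T_0$, and then $T_i\le T_0-\tau s_i^2/2$. Since $\tau\ge T_0\ge\bar T\ge0.3$, averaging gives $T_0\ge1/3+1/(20m)$. Hence

$$\hat\psi\ge\log4+\frac1{5m}.$$

By Chebyshev's inequality again, each link has error $O(m^{-3/2})$ except with probability $O(m^{-3})$. Sum over blocks and links. With probability $1-O(1/m)$, the error in $\log(p_{a_{m^2}}/p_{b_1})$ is at least $m/5-O(\sqrt m)$. □

## References

Andersen, E.B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *J. Roy. Statist. Soc. B*, **32**, 283–301.

Borcea, J., Brändén, P. and Liggett, T.M. (2009). Negative dependence and the geometry of polynomials. *J. Amer. Math. Soc.*, **22**, 521–567.

Brändén, P. (2010). Discrete concavity and the half-plane property. *SIAM J. Discrete Math.*, **24**, 921–933.

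Brunel, V.-E., Moitra, A., Rigollet, P. and Urschel, J. (2017). Rates of estimation for determinantal point processes. In *Proc. Conference on Learning Theory*.

Chen, Y. (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.

Fang, S., Han, R., Luo, Y. and Xu, Y. (2026). Recent advances in the Bradley–Terry model: theory, algorithms, and applications. arXiv:2601.14727.

Gao, C., Shen, Y. and Zhang, A.Y. (2023). Uncertainty quantification in the Bradley–Terry–Luce model. *Information and Inference*, **12**, 1073–1140.

Ghosh, S., Liggett, T.M. and Pemantle, R. (2017). Multivariate CLT follows from strong Rayleigh property. In *Proc. ANALCO*. arXiv:1607.03036.

Han, R., Luo, Y. and Xu, Y. (2026). Bradley–Terry model under general comparison graphs. arXiv:2610.06237.

Han, R., Tang, W. and Xu, Y. (2024). Statistical inference for pairwise comparison models. arXiv:2401.08463.

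Hendrickx, J., Olshevsky, A. and Saligrama, V. (2020). Minimax rate for learning from pairwise comparisons in the BTL model. In *Proc. International Conference on Machine Learning*.

Jedynak, B.M. and Khudanpur, S. (2005). Maximum likelihood set for estimating a probability mass function. *Neural Computation*, **17**, 1508–1530.

Jerrum, M., Sinclair, A. and Vigoda, E. (2004). A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *J. ACM*, **51**, 671–697.

Kyng, R. and Sachdeva, S. (2016). Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. In *Proc. IEEE Symposium on Foundations of Computer Science*.

Neyman, J. and Scott, E.L. (1948). Consistent estimates based on partially consistent observations. *Econometrica*, **16**, 1–32.

Simons, G. and Yao, Y.-C. (1999). Asymptotics when the number of parameters tends to infinity in the Bradley–Terry model for paired comparisons. *Ann. Statist.*, **27**, 1041–1060.

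Speyer, D.E. (2005). Horn's problem, Vinnikov curves, and the hive cone. *Duke Math. J.*, **127**, 395–427.

van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wagner, D.G. (2011). Multivariate stable polynomials: theory and applications. *Bull. Amer. Math. Soc.*, **48**, 53–84.
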